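# Pseudo Gain Determines the Prediction Cost of Efficiently Learned Threshold Votes, Assuming Randomized ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Information-based boosting needs $O(1/\Delta)$ weak hypotheses to reach a fixed error, where $\Delta$ is their pseudo gain. We ask whether another efficient learner can predict with fewer evaluations of weak hypotheses when the target is itself a short vote. Suppose that at least a fraction $r/q$ of the voters fire on positive instances and at most $(r-1)/q$ on negative ones. This guarantees pseudo gain $\Delta=1/(4r(q-r)+1)$. Assume the randomized Exponential Time Hypothesis, fix the error $\varepsilon<1/2$, and let $r\to\infty$ with $r\le\lceil q/2\rceil$. We prove that the best number of evaluations per prediction that polynomial-time learning can guarantee is asymptotically $\Phi^{-1}(\varepsilon)^2/\Delta$ in the worst case, and $(1-2\varepsilon)\ln\frac{1-\varepsilon}{\varepsilon}/(2\Delta)$ on average. The lower bounds cover adaptive, randomized predictors in any efficiently evaluable representation. They hold even when $q\,\mathrm{polylog}(q)$ voters classify every instance correctly.

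## 1 Introduction

A classifier learned from huge data is usually applied to huge data too, so the number of weak hypotheses it evaluates per instance matters. For a weighted vote, this number is the number of boosting iterations. Decision trees [15], branching programs [18] and sequentially stopped votes [22] are more flexible. They may store many hypotheses, and they use the answers so far to decide which one to evaluate next.

Given hypotheses with edge $\gamma$, ordinary boosting reaches a fixed error in $O(1/\gamma^2)$ iterations. Information-based criteria can do better. InfoBoost [2] fits $m$ examples of an $r$-of-$k$ function with $O(rk\log m)$ hypotheses [13]. Hatano's GiniBoost [12] works in the filtering framework and takes $O(1/(\varepsilon\Delta))$ iterations, where the pseudo gain $\Delta$ lies between $\gamma^2$ and $\gamma$. Still, for a majority of $k$ hypotheses all these bounds are quadratic in $k$, although $k$ evaluations give a perfect prediction. Could a better criterion, or a better form of classifier, close this gap?

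The known lower bounds for boosting do not answer the question. They restrict the learner to a weak learning oracle [9], or use data on which no short vote is good [11]. Moreover, other combining rules do reduce the number of oracle calls under additional assumptions [1, 20]. On the computational side, Feige [7] showed that greedy covering is optimal, which corresponds to disjunctions (see also [19]). Hardness is also known for sparse regression [8] and for learning decision trees by decision trees [16]. To our knowledge, none of these results determines the cost of adaptive prediction for majorities.

In this paper, we determine that cost for threshold votes, including its leading constant. Let $\Phi$ be the standard normal distribution function, and put
$$C_{\max}(\varepsilon)=\Phi^{-1}(\varepsilon)^2,\qquad C_{\rm avg}(\varepsilon)=\frac{1-2\varepsilon}{2}\ln\frac{1-\varepsilon}{\varepsilon}.$$
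For fixed error and growing threshold, an efficient learner can achieve about $C_{\max}(\varepsilon)/\Delta$ evaluations in the worst case, or $C_{\rm avg}(\varepsilon)/\Delta$ on average (Theorem 3). This direction uses classical tools.

Our main result is the converse. Under the randomized Exponential Time Hypothesis, neither constant can be improved, even if the target has only $q\,\mathrm{polylog}(q)$ voters (Theorem 6). In particular, an efficient learner for majorities of $k$ hypotheses cannot guarantee error $0.49$ with $k^2/\mathrm{polylog}(k)$ evaluations per prediction. In the hard instances, the pool of available hypotheses may be superpolynomially larger than $k$.

## 2 Preliminaries

### 2.1 Learning Model

Let $\mathcal W$ be a set of $N$ weak hypotheses with values in $\{0,1\}$. A hypothesis *fires* if its value is $1$. We identify an instance with its vector of values $\boldsymbol x\in\{0,1\}^N$. As in the filtering framework, the learner can call an oracle $\mathrm{EX}(f,D)$, which returns $(\boldsymbol x,f(\boldsymbol x))$ with $\boldsymbol x\sim D$ and $f(\boldsymbol x)\in\{-1,+1\}$. The learner sees all coordinates of its examples.

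A *predictor* is a randomized procedure that reads coordinates of $\boldsymbol x$ adaptively and then outputs a label. Its *worst-case cost* is the largest number of coordinates it reads. Its *average cost* is the expected number under $D$. Error and average cost are also averaged over its coins.

A learner is *efficient* if it and its output predictor both run in time polynomial in $N$ and in the parameters $q,r,k$ below, which it is given. A booster that combines $T$ members of $\mathcal W$, by any rule, has worst-case cost at most $T$. So our lower bounds also apply to the number of iterations.

### 2.2 Boosting Approach

**Definition 1** Let $1\le r\le\lceil q/2\rceil$ be integers. The target $f$ is a *$(q,r)$-vote of size $k$* if there are $k$ hypotheses in $\mathcal W$, the *voters*, with the following property on the support of $D$. The fraction of voters that fire is at least $r/q$ if $f=+1$, and at most $(r-1)/q$ if $f=-1$.

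The case $k=q$ gives the usual $r$-of-$q$ functions. Throughout, we write
$$p=\frac{r-1/2}{q}\le\frac12,\qquad \mu_0=\frac1{2q},\qquad \Delta=\frac1{4r(q-r)+1}.$$
A direct calculation gives
$$\Delta=\frac{\mu_0^2}{p(1-p)+(1-2p)\mu_0}=\bigl(1+O(1/r)\bigr)\frac{\mu_0^2}{p(1-p)},\qquad \frac1\Delta=\Theta(pq^2).\tag{1}$$
The *pseudo gain* [12] of a hypothesis $h$ is $E[(E[f\mid h])^2]$.

**Proposition 1** Let $f$ be a $(q,r)$-vote. Under every distribution on the support of $D$, some voter has pseudo gain at least $\Delta$.

*Proof.* Let $h$ be a uniformly random voter, and put $\nu=E[f\cdot(h-p)]$. Definition 1 gives $\nu\ge\mu_0$ and $E[h-p]\le\nu$. Hence
$$E(h-p)^2=p(1-p)+(1-2p)E[h-p]\le p(1-p)+(1-2p)\nu.$$
By Cauchy–Schwarz, the average pseudo gain of the voters is at least $\nu^2/(p(1-p)+(1-2p)\nu)$. This expression increases with $\nu$, so (1) completes the proof. □

Thus the guarantee of GiniBoost applies with this $\Delta$, which ranges from order $1/q$ for disjunctions to order $1/q^2$ for majorities.

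### 2.3 Our Assumption and Technical Goal

The *randomized Exponential Time Hypothesis* (ETH) states that no bounded-error randomized algorithm decides satisfiability of 3-CNF formulas with $m$ clauses in time $2^{o(m)}$ (see [14]). We combine it with the quasi-linear PCP theorem.

**Theorem 2 ([3, 5]; see [6, Theorem 6])** There are a constant $\rho>0$, positive integers $d,c_0$, and a polynomial-time map with the following properties. It takes a 3-CNF formula with $m$ clauses to a 3-CNF formula $\varphi$ with $n=O(m\log^{c_0}m)$ variables, each occurring in at most $d$ clauses. If the input is satisfiable, so is $\varphi$. Otherwise every assignment violates at least $\rho n$ clauses of $\varphi$.

In the second case we call $\varphi$ *far*. By taking disjoint copies of $\varphi$, we may assume $n\ge m$.

Our goal is to turn $\varphi$ into an example oracle with $N=2^{o(m)}$. A satisfiable formula should give a short vote. A far formula should give examples on which no predictor beats the one in the next section.

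## 3 Prediction by Sampling

The upper bounds combine sampling from a weighted vote, as in [21], with Wald's sequential test [23].

**Theorem 3** Fix $\varepsilon\in(0,1/2)$ and $\delta>0$, and let $r$ be sufficiently large. For $(q,r)$-votes of any size, an efficient learner outputs, with probability at least $2/3$,

(i) a predictor with error at most $\varepsilon$ and worst-case cost at most $(1+\delta)C_{\max}(\varepsilon)/\Delta$, and

(ii) a predictor with error at most $\varepsilon$ and average cost at most $(1+\delta)C_{\rm avg}(\varepsilon)/\Delta$.

*Proof.* Let $\varepsilon_0>0$ be a small constant, and draw $O((N/\varepsilon_0)\log(1/\varepsilon_0))$ examples. By linear programming, find a probability vector $\boldsymbol w$ such that $f(\boldsymbol x)(\boldsymbol w\cdot\boldsymbol x-p)\ge\mu_0$ on all of them. The voters show that one exists. By the VC bound, with probability at least $2/3$ the inequality fails on a set of mass at most $\varepsilon_0$.

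The predictor draws $h_1,h_2,\dots$ independently from $\boldsymbol w$ and forms $Y_j=\sum_{i\le j}(h_i(\boldsymbol x)-p)$. Outside the exceptional set, this walk has drift at least $\mu_0$ toward the correct label. By monotone coupling, both rules below err most often when the drift equals $\mu_0$. Here $o(1)$ refers to $r\to\infty$.

(i) Output $\mathrm{sign}(Y_T)$, where $T=\lfloor(1+\delta)C_{\max}(\varepsilon)/\Delta\rfloor$. At drift $\mu_0$, the variance of $Y_T$ is $\Theta(r^2)$. The Berry–Esseen theorem and (1) bound the error by $\Phi(-\sqrt{T\Delta})+\varepsilon_0+o(1)$. This is less than $\varepsilon$ if $\varepsilon_0$ is small.

(ii) Take $\varepsilon_1$ slightly below $\varepsilon$. Put $\kappa=\frac12\ln\frac{1-\varepsilon_1}{\varepsilon_1}$ and $b=\kappa p(1-p)/\mu_0=\Theta(r)$. Stop when $|Y_j|\ge b$, and output the sign.

Suppose the drift is $a\mu_0$ with $1\le a\le1/\tanh\kappa$. By the invariance principle, the answer is correct with probability $(1+\tanh(a\kappa))/2+o(1)$, uniformly in $a$. So the error is at most $\varepsilon_1+o(1)$. Since $\tanh(a\kappa)\le a\tanh\kappa$, Wald's identity bounds the expected number of steps by
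$$(1+o(1))\,\frac{b\tanh\kappa}{\mu_0}=(1+o(1))\,\frac{C_{\rm avg}(\varepsilon_1)}{\Delta}.$$
For larger $a$, the estimate $(b+1)/(a\mu_0)$ gives the same bound.

Finally, cut off every run after $1/(\sqrt{\varepsilon_0}\Delta)$ steps. The cutoff and the exceptional set add $O(\sqrt{\varepsilon_0})$ to the error and at most $\sqrt{\varepsilon_0}/\Delta$ to the average cost. A small $\varepsilon_0$ proves the claim. □

## 4 Hard Examples

### 4.1 Derivation

Following Dinur and Manurangsi [6], we cover the variables of $\varphi$ by a few large random sets and consider satisfying assignments to each set. Each such assignment gets a block of weak hypotheses. The firing rate of the block is $p$, plus a small signal from the label, plus noise.

The noise cancels over assignments that fit together, in the spirit of the complementary sets of Lund and Yannakakis [17]. A satisfiable formula therefore gives a short vote.

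For a far formula, we must rule out two ways of gaining information. A predictor can read a few blocks almost completely, or it can read many blocks lightly. Section 5 shows that a small change of the noise imitates the signal on the first kind of block, while barely strengthening it on the second. Section 6 turns this statement about fixed sets of blocks into a bound for adaptive predictors.

### 4.2 Our Construction

Fix a function $r(q)\le\lceil q/2\rceil$ with $r(q)\to\infty$. From now on, asymptotic notation refers to $n\to\infty$. Set
$$q=\lfloor n^{1/20}\rfloor,\quad r=r(q),\quad \ell=\lceil\log_2n\rceil,\quad \alpha=\ell^{-c_0-1},\quad t=32\ell^3\alpha^{-3},\quad K=2t\ell^2,$$
$$\eta=q^{-7},\qquad Q=K^3q,\qquad \mu=\mu_0+\frac1Q,\qquad s^2=\frac{p}{qK^3}.$$
Note that $K=\mathrm{polylog}(q)$ and $\mu=(1+o(1))\mu_0$.

We call $1,\dots,K$ *colors*. For each color $a$, form a set $S_a$ that contains each variable independently with probability $\alpha$. For a variable $v$, let $A_v=\{a:v\in S_a\}$.

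For a graph $G$ with colored vertices, $G[A]$ denotes the subgraph induced by the vertices with colors in $A$. Connected graphs are understood to be nonempty.

**Definition 2** A colored graph is *robust* if every vertex has neighbors of more than $t$ colors, and deleting all vertices of any set of at most $t$ colors leaves a connected graph.

**Lemma 1** With probability $1-o(1)$, the following hold.

(a) Each $S_a$ has at most $2\alpha n$ elements.

(b) For any $t$ colors, all but at most $\rho n/2$ clauses lie entirely inside one of the corresponding sets.

(c) For every robust graph $G$ with at most $q^4$ vertices, $G[A_v]$ is connected for all but fewer than $\eta n$ variables $v$.

*Proof.* Part (a) follows from the Chernoff bound.

For (b), fix $t$ colors. A clause is uncovered with probability at most $(1-\alpha^3)^t=o(1)$. The sets $A_v$ are independent, and each affects at most $d$ clauses. By McDiarmid's inequality, (b) fails for these colors with probability $e^{-\Omega(n)}$. There are at most $K^t=e^{o(n)}$ choices of colors.

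For (c), fix $G$. By Lemma 6 in the Appendix, each variable fails with probability at most $1/n$, independently of the others. So at least $j=\lceil\eta n\rceil\ge q^{13}$ variables fail with probability at most $1/j!$. Up to isomorphism, there are at most $2^{q^8}$ colored graphs to consider. □

We call the family $(S_a)$ *good* if (a)–(c) hold.

A *view* $\sigma$ consists of a color $a$ and an assignment to $S_a$ that satisfies all clauses inside $S_a$. For $b\ne a$, its *overlap toward $b$* is the pair $(\{a,b\},\sigma|_{S_a\cap S_b})$. Views of colors $a$ and $b$ share an overlap exactly when they agree on $S_a\cap S_b$.

Let $B$ be the matrix with rows indexed by views and columns indexed by overlaps. The row of a view of color $a$ has, at its overlap toward $b$, the entry $+1$ if $a<b$ and $-1$ if $a>b$. All other entries are zero.

The set $\mathcal W$ has a block of $Q$ coordinates for each view. Each example is generated afresh as follows.

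1. Draw $y\in\{-1,+1\}$ uniformly.
2. For each overlap $e$, independently draw $\xi_e$ from $N(0,s^2)$ conditioned on $|\xi_e|\le\ell s$.
3. For each view $\sigma$, put $z_\sigma=y\mu+(B\xi)_\sigma$. Let $c_\sigma$ be the integer nearest to $Q(p+z_\sigma)$.
4. Fill the blocks independently, block $\sigma$ with a uniformly random string that has $c_\sigma$ ones. Return this vector with label $y$.

Since $pq\to\infty$ and $K\ge\ell^5$, we have
$$|z_\sigma|\le\zeta:=\mu+K\ell s,\qquad \zeta^2=o(p/q).\tag{2}$$
In particular $\zeta=o(p)$, so $0\le c_\sigma\le Q$.

**Proposition 4** If $\varphi$ is satisfiable, the examples are labeled by a $(q,r)$-vote of size $K^4q$.

*Proof.* Restrict a satisfying assignment to each of the $K$ sets. The rows of the resulting views sum to zero, because each of their overlaps occurs once with each sign. So the average of $z_\sigma$ over these views is $y\mu$. The fraction of ones in their $KQ$ coordinates is then within $1/(2Q)$ of $p+y\mu$. It is at least $p+\mu_0=r/q$ if $y=+1$, and at most $p-\mu_0=(r-1)/q$ if $y=-1$. □

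## 5 Hiding the Label

In this section, $\varphi$ is far, the family is good, and $n$ is large. The agreement theorem of [6] concerns one view per color. We need to control lists of views that are far longer than the number of colors.

Nearly equal views can share most of their overlaps, so we first erase a few variables. Given a set $U$ of variables, the *reduction* of a view or an overlap is obtained by forgetting its values on $U$, while keeping its colors. For a set $V$ of reduced views, let $\Gamma(V)$ be the set of their reduced overlaps. Put
$$\lambda=2t\ell,\qquad K'=K-1-\lambda,\qquad \theta=\lambda/K'=O(1/\ell).$$

**Lemma 2** For every set $\Lambda$ of at most $q^3$ views, there is a set $U$ such that $|\Gamma(V)|\ge K'|V|$ for every set $V$ of reductions of members of $\Lambda$.

*Proof.* Start with $U=\emptyset$. While two members of $\Lambda$ disagree on at least one, but fewer than $\eta n$, of their common variables outside $U$, add those variables to $U$. Each pair is used at most once, so $|U|\le q^6\eta n=n/q$. At the end, any two reduced views disagree either nowhere or on at least $\eta n$ variables.

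We bound two kinds of loss. For a set $V$ of a single color, let $e_1(V)=(K-1)|V|-|\Gamma(V)|$. For any $V$, let $e_2(V)$ be the number of overlaps shared by two members of different colors. Both vanish on singletons.

We claim that, for $i=1,2$, every such $V$ with $|V|\ge2$ has a nonempty subset $X$ with $|X|\le|V|/2$ and
$$e_i(V)\le e_i(X)+e_i(V\setminus X)+t|X|.\tag{3}$$

*(Case $i=1$.)* Let $V$ have color $a$. Form a graph $G$ on $\Gamma(V)$. An overlap toward $b$ gets color $b$, and two overlaps are adjacent if they belong to a common member of $V$. The graph has at most $q^3K\le q^4$ vertices, and each has neighbors of $K-2>t$ colors.

Take two distinct members of $V$ and a variable $v$ on which they disagree. Every vertex of $G[A_v]$ assigns a value to $v$, and adjacent vertices assign the same value. If $G[A_v]$ is nonempty, it contains overlaps of both members, so both values occur. Hence $G[A_v]$ is not connected. There are at least $\eta n$ such variables, so $G$ is not robust by (c).

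Thus deleting some set $F$ of at most $t$ colors leaves at least two components. The remaining overlaps of each view form a nonempty clique, so each view belongs to exactly one component. Let $X$ consist of the views of the component with the fewest views. Every element of $\Gamma(X)\cap\Gamma(V\setminus X)$ has its color in $F$. There are at most $t|X|$ such elements, which gives (3).

*(Case $i=2$.)* Form a graph $G$ on $V$ by joining views of different colors that share an overlap. Suppose that $G$ is robust. If two members disagree at $v$, then $G[A_v]$ is not connected, as before. By (c) and the choice of $U$, no two members disagree anywhere. They therefore extend to one global assignment.

This assignment satisfies every clause that avoids $U$ and lies inside $S_a$ for some color $a$ occurring in $V$. More than $t$ colors occur. By (b), the assignment violates at most $\rho n/2+d|U|<\rho n$ clauses. This contradicts the assumption that $\varphi$ is far.

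So $G$ is not robust. If some vertex has neighbors of at most $t$ colors, let $X$ consist of that vertex. Otherwise, deleting some set of at most $t$ colors leaves at least two components, and we let $X$ be a smallest one. In both cases, the neighbors of $X$ outside $X$ use at most $t$ colors. An overlap counted by $e_2(V)$, but by neither $e_2(X)$ nor $e_2(V\setminus X)$, is an overlap of a member of $X$ toward one of these colors. This proves (3).

By induction, (3) gives $e_i(V)\le t|V|\log_2|V|\le t\ell|V|$. Let $V_a$ be the part of $V$ of color $a$. Then
$$|\Gamma(V)|=(K-1)|V|-\sum_ae_1(V_a)-e_2(V)\ge K'|V|.\qquad\square$$

**Lemma 3** Let $H\subseteq\Lambda$ be sets of views with $|\Lambda|\le q^3$. There is a real vector $g$, indexed by overlaps, such that
$$(Bg)_\sigma=1\ \ (\sigma\in H),\qquad |1-(Bg)_\sigma|\le1+2\theta\ \ (\sigma\in\Lambda),\qquad \|g\|^2\le\frac{16|H|}{K}.$$

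*Proof.* Take $U$ from Lemma 2, and denote reductions by bars. By Hall's theorem, each $\bar\sigma\in\bar\Lambda$ can be given a set $P(\bar\sigma)$ of $K'$ of its overlaps, so that these sets are pairwise disjoint.

For a vector $w$ indexed by $\bar H$, define $\bar g$ on reduced overlaps as follows. On $P(\bar\sigma)$ with $\bar\sigma\in\bar H$, it equals $\pm w_{\bar\sigma}/K'$, with the sign that the overlap has in the row of $\sigma$. Elsewhere it is zero.

For $\bar\sigma\in\bar H$, the signed sum of $\bar g$ over the overlaps of $\bar\sigma$ is $w_{\bar\sigma}+(Rw)_{\bar\sigma}$. Here the linear map $R$ accounts for the $\lambda$ overlaps outside $P(\bar\sigma)$, so $\|Rw\|_\infty\le\theta\|w\|_\infty$. As $\theta\le1/2$, the system $w+Rw=\mathbf 1$ has a solution with $\|w\|_\infty\le2$. Its entries are at least $1-2\theta\ge0$.

Use this solution. Set $g_e=\bar g_{\bar e}$ if $e$ is an overlap of a member of $H$, and $g_e=0$ otherwise. Then $(Bg)_\sigma=1$ on $H$.

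For any $\sigma\in\Lambda$, the $K'$ overlaps whose reductions lie in $P(\bar\sigma)$ each contribute between $0$ and $2/K'$ to $(Bg)_\sigma$. The other overlaps together contribute at most $2\theta$ in absolute value. Hence $(Bg)_\sigma\in[-2\theta,2+2\theta]$. Finally, $\|g\|^2\le|H|K(2/K')^2\le16|H|/K$. □

## 6 Lower Bound for Adaptive Prediction

Lemma 3 cannot be applied directly to an adaptive predictor, because $g$ depends on all the blocks that the predictor will eventually read. We therefore pass to a Gaussian experiment, whose likelihood can be computed after the run is over.

In this experiment, the $\xi_e$ are independent $N(0,s^2)$ variables without truncation, and $z=u\mathbf 1+B\xi$ for a real parameter $u$. A *probe* of a view $\sigma$ observes a fresh Brownian motion with unit variance and drift $z_\sigma$, up to a stopping time that is almost surely finite for every drift. A *strategy* makes a bounded number of probes, adaptively and with private coins, and then guesses the sign of $u$.

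Let $P_u$ be the law of the transcript, and let $\tau_\sigma$ be the total time spent on $\sigma$. Define
$$I=\min_g\Bigl\{\sum_\sigma\tau_\sigma\bigl(1-(Bg)_\sigma\bigr)^2+\frac{\|g\|^2}{s^2}\Bigr\}.\tag{4}$$
The error of a strategy and the expectation $E[I]$ refer to $u=y\mu$ with $y$ uniform in $\{-1,+1\}$.

**Lemma 4** Suppose that a strategy has error $e$, and that always $I\le I_0$ for a constant $I_0>0$. Then

(i) $e\ge\Phi(-\mu\sqrt{I_0})$, and

(ii) $\mu^2E[I]\ge C_{\rm avg}(e)$.

*Proof.* Let $Y_\sigma$ be the total displacement observed in probes of $\sigma$. Apply the Cameron–Martin formula to each probe in turn. Given $z$, the transcript has density
$$\exp\sum_\sigma\bigl(z_\sigma Y_\sigma-z_\sigma^2\tau_\sigma/2\bigr)$$
with respect to its law when all drifts are zero.

Multiply by the density of $\xi$. For a fixed transcript, the exponent is a quadratic polynomial in $(u,\xi)$, with quadratic part
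$$-\frac12\Bigl(\sum_\sigma\tau_\sigma\bigl(u+(B\xi)_\sigma\bigr)^2+\frac{\|\xi\|^2}{s^2}\Bigr).$$
Up to a factor independent of $u$, integrating over $\xi$ amounts to maximizing the exponent over $\xi$. By (4), the resulting coefficient of $u^2$ is $-I/2$. So there is a statistic $Z$ of the transcript such that
$$\frac{dP_u}{dP_0}=\exp(uZ-u^2I/2)\quad\text{for all real }u.\tag{5}$$

(i) Give the strategy one more observation $Z'$, with conditional law $N(u(I_0-I),\,I_0-I)$. The likelihood ratio becomes $\exp(u(Z+Z')-u^2I_0/2)$. It has mean $1$ under $P_0$ for every $u$, so $Z+Z'$ has law $N(0,I_0)$ under $P_0$ and $N(uI_0,I_0)$ under $P_u$. The best guess is its sign, which has error $\Phi(-\mu\sqrt{I_0})$.

(ii) Since $I$ is bounded, (5) shows that $Z$ has all exponential moments. Differentiating the total mass of $P_u$ gives $E_u[Z]=uE_u[I]$. Therefore
$$\mathrm{KL}(P_\mu\|P_{-\mu})+\mathrm{KL}(P_{-\mu}\|P_\mu)=4\mu^2E[I].$$
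Let $e_\pm$ be the errors under $P_{\pm\mu}$, and let $\mathrm{kl}$ denote binary relative entropy. By data processing and joint convexity, the left side is at least
$$\mathrm{kl}(1-e_+\|e_-)+\mathrm{kl}(1-e_-\|e_+)\ge2\,\mathrm{kl}(1-e\|e)=4C_{\rm avg}(e).\qquad\square$$

Next we simulate a predictor by probes. Each Boolean answer is the side on which a Brownian motion leaves an interval, as in Skorokhod's embedding. This is what preserves the leading constant.

**Lemma 5** Let $\varphi$ be far and the family good, and fix $c,\delta>0$. Consider a predictor with worst-case cost at most $c/\Delta$. Suppose it has error $e$ and average cost $T$ on the examples of Section 4.2. Then some strategy has error $e+o(1)$ and satisfies
$$\mu^2I\le c+\delta\ \text{ always},\qquad \mu^2E[I]\le\Delta T+o(1).$$
The $o(1)$ terms are uniform over predictors.

*Proof.* We may assume that no coordinate is read twice. Suppose the predictor reads a coordinate of block $\sigma$, after $j$ earlier readings of that block of which $j_1$ were ones. Given $y$ and $\xi$, the true answer is $1$ with probability
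$$\frac{c_\sigma-j_1}{Q-j}.\tag{6}$$
Call the block *light* while $j\le Q/\ell$ and $j_1\le Qp/\ell$. For a light block, (6) equals $\pi+\omega z_\sigma+O(1/Q)$, where
$$\pi=\frac{Qp-j_1}{Q-j}=(1+o(1))p,\qquad \omega=\frac{Q}{Q-j}=1+o(1).$$

*The ideal run.* We first describe a run that uses the truncated noise of Section 4.2.

- If the block is light, put $L=\omega/(\pi(1-\pi))$. Probe $\sigma$ until the motion, started at $0$, leaves $(-\pi L,(1-\pi)L)$. Answer $1$ if it leaves at the top, and $0$ otherwise. We call this a *short probe*.
- If the block is not light, put $\sigma$ into a set $H$, look up $c_\sigma$, and answer according to (6).

Let $\nu\le c/\Delta$ be the number of readings, and let $\tau$ be the total duration of the short probes. By (2), $|z_\sigma|L=o(1)$, so Lemma 7 in the Appendix applies to every short probe.

*Accuracy of the answers.* A short probe answers $1$ with probability $\pi+\omega z_\sigma+O(\zeta^2/p)$, which is $(1+o(1))p$. Condition on $y$, $\xi$ and the predictor's coins. Use the chain rule and the inequality $\mathrm{kl}(a\|b)\le(a-b)^2/(b(1-b))$. The relative entropy between the true and the simulated sequences of answers is at most
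$$\frac c\Delta\cdot O\Bigl(\frac{\zeta^4}{p^3}+\frac1{pQ^2}\Bigr)=O\Bigl(\frac{q^2\zeta^4}{p^2}+\frac{q^2}{Q^2}\Bigr)=o(1),$$
by (1) and (2). By Pinsker's inequality, the ideal run has error $e+o(1)$. Since $\Delta\nu\le c$, it also satisfies $\Delta E[\nu]=\Delta T+o(1)$.

*Duration of the short probes.* Given $y$, $\xi$ and the past, a short probe has mean duration $(1+o(1))/(p(1-p))$ and second moment $O(p^{-3})$. The deviations of the durations from these means are martingale differences. After multiplication by $\mu^2$, their sum has variance
$$O\bigl(\mu^4/(\Delta p^3)\bigr)=O\bigl(1/(pq)^2\bigr)=o(1).$$
By (1), $\mu^2\tau\le\Delta\nu+o(1)$ with probability $1-o(1)$.

*Size of $H$.* Each member of $H$ received more than $Q/\ell$ short probes, or more than $Qp/\ell$ ones from short probes. The expected total number of such ones is $O(p/\Delta)$. Hence $E|H|=O(\ell/(\Delta Q))$, and
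$$E\Bigl[\frac{\mu^2|H|}{Ks^2}\Bigr]=O\Bigl(\frac{p\,\ell}{QKs^2}\Bigr)=O(\ell/K)=o(1).$$
Define $J=(1+2\theta)^2\tau+16|H|/(Ks^2)$, which is nondecreasing during the run. The last two estimates give
$$\mu^2J\le\Delta\nu+o(1)\quad\text{with probability }1-o(1).\tag{7}$$

*The strategy.* We make three changes to the ideal run. Under a natural coupling, each affects the answers, $\tau$ or $H$ with probability $o(1)$.

First, instead of looking up $c_\sigma$, estimate it by one probe of a long fixed duration. Use the estimate in (6), clipped to $[0,1]$. There are finitely many views, and almost surely no $Q(p+z_\sigma)$ is a half-integer. So a sufficiently long duration makes all estimates correct with probability $1-o(1)$.

Second, remove the truncation of the noise. Couple each truncated variable with an untruncated one, independently over overlaps, so that they differ with probability at most $2e^{-\ell^2/2}$. Until the run touches a view containing an overlap, it is independent of that overlap's pair of variables. At most $cK/\Delta$ overlaps are touched, so a union bound applies.

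Third, stop and guess arbitrarily as soon as continuing would make $\mu^2J$ exceed $c+\delta$. This may happen during a short probe or just before a long one. By (7), it has probability $o(1)$.

The result is a strategy with error $e+o(1)$. Apply Lemma 3 to its final transcript. Take for $\Lambda$ the probed views, of which there are at most $c/\Delta\le q^3$, and for $H$ those that received a long probe. Substitute the resulting $g$ into (4). The terms with $\sigma\in H$ vanish, however long their probes were, and we obtain $I\le J$. So $\mu^2I\le c+\delta$ always. This bound and (7) give $\mu^2E[I]\le\Delta T+o(1)$. □

**Proposition 5** Fix $\varepsilon\in(0,1/2)$ and $c>0$. Let $\varphi$ be far, the family good, and $n$ sufficiently large. On the examples of Section 4.2, every predictor with error at most $\varepsilon$ has

(i) worst-case cost greater than $c/\Delta$, if $c<C_{\max}(\varepsilon)$, and

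(ii) average cost greater than $c/\Delta$, if $c<C_{\rm avg}(\varepsilon)$.

*Proof.* (i) Otherwise Lemmas 5 and 4(i) give $\varepsilon+o(1)\ge\Phi(-\sqrt{c+\delta})$. This is false for small $\delta$.

(ii) Suppose the average cost is at most $c/\Delta$. Cut the predictor off after $c/(\delta\Delta)$ readings. By Markov's inequality, its error is then at most $\varepsilon+\delta$. Apply Lemma 5 with $c/\delta$ in place of $c$, and then Lemma 4(ii). Since $C_{\rm avg}$ decreases on $(0,1/2)$, we get $C_{\rm avg}(\varepsilon+\delta+o(1))\le c+o(1)$. This is false for small $\delta$. □

We can now prove our main result.

**Theorem 6** Assume the randomized ETH. There is an absolute constant $C$ with the following property. Fix $\varepsilon\in(0,1/2)$, $\delta\in(0,1)$, and a polynomial-time computable $r=r(q)\le\lceil q/2\rceil$ with $r(q)\to\infty$. Consider $(q,r)$-votes of size between $q$ and $q\log^Cq$. No efficient learner guarantees, for all large $q$ and with probability at least $2/3$,

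(i) a predictor with error at most $\varepsilon$ and worst-case cost at most $(1-\delta)C_{\max}(\varepsilon)/\Delta$.

Likewise, none guarantees

(ii) a predictor with error at most $\varepsilon$ and average cost at most $(1-\delta)C_{\rm avg}(\varepsilon)/\Delta$.

*Proof.* Choose $C$ so that $K^4\le\log^Cq$ for large $n$. Suppose that such a learner exists, and let $C_*$ be $C_{\max}$ or $C_{\rm avg}$, as appropriate. By continuity, there are rationals $\varepsilon_1,\varepsilon_2,c$ with
$$\varepsilon<\varepsilon_1<\varepsilon_2<1/2,\qquad (1-\delta)C_*(\varepsilon)\le c<C_*(\varepsilon_2).$$

Given a formula with $m$ clauses, compute $\varphi$ and draw the sets $S_a$. Reject if Lemma 1(a) fails or if some color has no view. Otherwise
$$N\le KQ\,2^{2\alpha n}=2^{o(m)},$$
because $\alpha n=O(m/\log m)$. The views can be listed, and an example can be generated, in time $2^{o(m)}$.

It suffices to compute the noise to $n$ bits. Indeed, each $z_\sigma$ has density at most $1/s$. So this rounding changes a given example with probability at most $N\,\mathrm{poly}(n)2^{-n}$, which is negligible over $2^{o(m)}$ examples.

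Run the learner with this oracle, enforcing the time bounds on the learner and on its predictor. In case (i), also cut the predictor off after $c/\Delta$ readings. Test it on $N^3$ fresh examples. Accept if its empirical error is at most $\varepsilon_1$ and its empirical average cost is at most $c/\Delta+1$. By Hoeffding's inequality, with probability $1-o(1)$ the two estimates are accurate to within $o(1)$ and $1$, respectively.

If the formula is satisfiable, Proposition 4 shows that we accept with probability at least $2/3-o(1)$.

If it is not, then $\varphi$ is far, and the family is good with probability $1-o(1)$. Acceptance with accurate estimates would give a predictor with error at most $\varepsilon_2$ whose relevant cost is at most $c/\Delta+2$. Since $\Delta\to0$, this contradicts Proposition 5. So we accept with probability $o(1)$.

The total time is $2^{o(m)}$, contrary to the randomized ETH. □

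**Corollary 7** Assume the randomized ETH, and fix $\varepsilon\in(0,1/2)$. No efficient learner for majorities of $k$ hypotheses guarantees, for all large $k$ and with probability at least $2/3$, error at most $\varepsilon$ at average cost at most $k^2/\log^{2C+1}k$.

*Proof.* Take $r=\lceil q/2\rceil$. Then a $(q,r)$-vote is positive exactly when at least half of its voters fire, and $1/\Delta\ge q^2$. For $q\le k\le q\log^Cq$, the stated cost is at most $q^2/\log q=o(1/\Delta)$. Apply Theorem 6(ii). □

**Remark.** Under the assumptions of Theorem 6, the dependence of GiniBoost on $\Delta$ is optimal for each growth rate of $r$, whatever criterion or combining rule an efficient competitor uses. Adaptive evaluation does not improve the leading constant of the worst-case cost. It improves the average cost by the factor $C_{\max}(\varepsilon)/C_{\rm avg}(\varepsilon)$, which tends to $4$ as $\varepsilon\to0$.

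## 7 Summary and Future Work

Assuming the randomized ETH, we have determined how many weak hypotheses an efficiently learned predictor must evaluate for threshold votes with fixed error and growing threshold. The answer is an explicit constant divided by the pseudo gain. For majorities, it is almost the square of the cost of a perfect predictor.

Three questions remain. Our hard targets have $q\,\mathrm{polylog}(q)$ voters, and we do not know whether the same constants hold with exactly $q$ voters. We have not treated errors that tend to zero as $q$ grows. Finally, it would be interesting to prove the lower bound with only polynomially many hypotheses in $q$, or under a weaker assumption.

## Appendix

The first lemma adapts the connector-path argument for vertex sampling in [4] to the sampling of whole color classes. For the analogous question about colored edges, see [10].

**Lemma 6** Let $G$ be a robust graph with at most $n$ vertices. If $A$ contains each color independently with probability $\alpha$, then $G[A]$ is connected with probability at least $1-1/n$.

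*Proof.* Write $A=A_0\cup\dots\cup A_\ell$, where the $A_i$ are independent and each contains each color independently with probability $\beta$. Here $(1-\beta)^{\ell+1}=1-\alpha$, so $\beta\ge\alpha/(2\ell)$ and $\beta^2t/2\ge4\ell$. Let $G_i=G[A_0\cup\dots\cup A_i]$.

Except with probability $ne^{-\beta t}$, every vertex of $G$ has a neighbor in $G_0$. Assume this. Then every component of $G_{i+1}$ contains a component of $G_i$.

Suppose that $G_i$ is disconnected, and let $X$ be one of its components. Let $F$ be any set of at most $t$ colors not yet sampled. By robustness, some path from $X$ to the rest of $G_i$ avoids the colors in $F$. Take a shortest one. It has at most two inner vertices. Otherwise its second inner vertex has a neighbor in $G_i$, and this gives a shorter path whether or not that neighbor lies in $X$.

Choosing such paths greedily, we find at least $t/2$ of them whose sets of inner colors are pairwise disjoint. They appear in $G_{i+1}$ independently, each with probability at least $\beta^2$. So $X$ fails to merge with another component with probability at most $e^{-\beta^2t/2}$.

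If no failure occurs, the number of components at least halves in each round until it is one. Then $G_\ell$ is connected. The total failure probability is at most $n(\ell+1)e^{-4\ell}\le1/n$. □

The second lemma collects standard facts about exit times.

**Lemma 7** Let $0<\pi<1$, $L>0$ and $|z|L\le1$. Let a Brownian motion with unit variance and drift $z$ start at $0$ and leave $(-\pi L,(1-\pi)L)$ at time $\tau$. Let $P$ be the probability that it leaves at the top. Then, with absolute implied constants,
$$P=\pi+\pi(1-\pi)zL+O(\pi z^2L^2),$$
$$E[\tau]=L^2\bigl(\pi(1-\pi)+O(\pi|z|L)\bigr),\qquad E[\tau^2]=O(\pi L^4).$$

*Proof.* For $z=0$, we have $P=\pi$ and $E[\tau]=\pi(1-\pi)L^2$. For $z\ne0$, optional stopping gives
$$P=\frac{1-e^{-2\pi zL}}{1-e^{-2zL}},\qquad zE[\tau]=L(P-\pi).$$
The first two claims follow from $(1-e^{-x})/x=1-x/2+O(x^2)$. They show that the mean exit time is $O(L^2)$ from every starting point in the interval. By the Markov property,
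$$E[\tau^2]=2E\int_0^\tau(\tau-x)\,dx=O(L^2)\,E[\tau]=O(\pi L^4).\qquad\square$$
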